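\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\cev}[1]{\overleftarrow{#1}}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{Stability and Memory-loss from a Single Lemma:\\
Short Proofs of Three Results of Manjunath}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When do nearby inputs draw nearby responses from a driven dynamical system?
Manjunath showed that, for a wide class of systems, this happens at an input
exactly when that input admits a unique solution. We give a short,
self-contained proof of this theorem in its full generality. It rests on one
elementary observation: if a closed set of state sequences contains no
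solution, then finitely many of the state equations already exclude it, and
they still do so after a small perturbation. Pullback attractors, the theory
of semicontinuous set-valued maps and the connectedness of attractors are not
needed. The same observation proves Manjunath's two results on parameters, and
determines the size of the discontinuity at an input up to a factor of two.
\end{abstract}

\section{Introduction}

A device that computes by reacting to a signal, be it a neural circuit or a
photonic chip, is useful only if a little noise in the signal has little effect
on the reaction. One also wants the reaction to be dictated by the signal and
not by the state in which the device happened to be long ago. The first demand
is called stability and the second memory-loss. Manjunath \cite{M20} proved that
under mild hypotheses they are one demand, input by input. This article asks how
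little is needed to see why.

Mathematical forms of forgetting include the fading memory of Boyd and Chua
\cite{BC} and the echo state property of Jaeger \cite{J}, on which reservoir
computing is built \cite{J,MNM,GO}. Both refer to all inputs at once. The echo
state property for a single input is due to Manjunath and Jaeger \cite{MJ}, and
its equivalence with stability at that input is the main theorem of \cite{M20}.
The proof there describes the possible states as a nested intersection of images
of the state space, that is, as a pullback attractor, and then applies
set-valued analysis. The same route is taken in \cite{M22} to a version for all
inputs. Ortega and Rossmannek \cite{OR1,OR2} work with attractors in spaces of
sequences. They show, in a more general setting, that the number of solutions is
minimal at every input where the set of whole solution histories varies
continuously \cite[Section~2]{OR1}. The theorem of \cite{M20} needs a further
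step, since it deduces uniqueness from continuity of the states at a single time.

We keep the terminology of \cite{M20}. A \emph{parametric driven system} is a
continuous map $g:\Lambda\times U\times X\to X$, where the parameter space
$\Lambda$ and the input space $U$ are arbitrary topological spaces and $(X,d)$ is
a nonempty compact metric space. Given $\alpha\in\Lambda$ and an input
$\bar u\in U^{\Z}$, a \emph{solution} is a sequence $\bar x\in X^{\Z}$ with
\begin{equation}\label{eq:state}
x_{k+1}=g(\alpha,u_k,x_k)
\end{equation}
for every $k\in\Z$. If there is exactly one, $g$ has the \emph{echo state
property} (ESP) w.r.t.\ $\bar u$ at $\alpha$. The sets
\[
X_n(\alpha,\bar u):=\{x_n:\ \bar x\text{ is a solution for }(\alpha,\bar u)\},
\qquad n\in\Z,
\]
form the \emph{representation} of $\bar u$. The one at time $0$ depends on
$\bar u$ only through $\cev u:=(\ldots,u_{-2},u_{-1})$; it is written
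$\E(\alpha,\cev u)$ and called the \emph{encoding}.

Two hypotheses occur. The system is \emph{open-parametric} if $X$ is connected
and no map $g(\alpha,u,\cdot)$ sends an uncountable set to one point. It is
\emph{contractible} at $\alpha$ if it has the ESP at $\alpha$ w.r.t.\ at least
one input.

Our approach is to put every question about the sets $X_n$ in the form: does a
given closed set $K\subset X^{\Z}$ contain a solution? One compactness lemma
answers it. With $K=X^{\Z}$ the lemma shows that solutions exist. With $K$
defined by $d(z_n,x_n)\ge\epsilon$ it shows that a unique solution $\bar x$ is
stable. With $K$ defined by $d(z_n,x_n)=r$ it shows that two states at time $n$
force uncountably many. The only other idea needed is the splicing of two
inputs, which we take from \cite{M20}.

Section~\ref{Sec_Results} describes the three results informally, with examples.
Section~\ref{Sec_MD} contains the formal statements and the proofs, and can be
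read directly after this introduction. Section~\ref{Sec_Discussion} compares the
argument with earlier ones and records what it owes to them.

\section{The Three Stability Results}\label{Sec_Results}

The following are the results of \cite{M20}, numbered as they are there. The
first is the main theorem.

\medskip\noindent
{\bf (R1).} For a contractible open-parametric system, the ESP w.r.t.\ an input,
continuity of the representation at that input, and continuity of the encoding at
that input are all equivalent.

\smallskip\noindent
{\bf (R2).} Where the ESP holds, the encoding and the representation are
continuous in the parameter.

\smallskip\noindent
{\bf (R3).} The encoding is continuous at a parameter value exactly when its
finite-time approximations are equicontinuous there.
\medskip

A scalar system without parameter shows the mechanism of {\bf (R1)}. Let
$g(u,x)=ux$ with $X=[0,1]$ and $U=[\frac12,1]$. The encoding is
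$[0,\prod_{k<0}u_k]$, and the ESP holds exactly when the product vanishes.
Overwriting the remote past of an input by the constant $\frac12$ is a small
change in the product topology, yet it makes the product vanish. So an encoding
that is not already a point collapses to one under arbitrarily small
perturbations.

None of the hypotheses of {\bf (R1)} can be dropped. As noted in \cite{M20}, the
non-contractible system $g(u,x)=x$ on $[0,1]$ has a constant encoding and never
has the ESP. Next take $g(u,x)=ux$ with $U=X=[0,1]$ or with $U=X=\{0,1\}$. Both
systems have the ESP w.r.t.\ the zero input. Let $u_{-1}=0$ and $u_k=1$ for
$k\ne-1$. The encoding of any input $\bar w$ lies in $[0,w_{-1}]$, so the
encoding is continuous at $\bar u$. But $X_{-1}(\bar u)=X$, and the ESP fails. The
first system sends an uncountable set to a point, and the second has a
disconnected state space.

\section{Mathematical Details and Proofs}\label{Sec_MD}

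Products carry the product topology, so $X^{\Z}$ is compact. For $A\subset X$
let $B_\epsilon(A):=\{x:d(x,A)<\epsilon\}$. As in \cite{M20}, continuity of a map
whose values are nonempty closed subsets of $X$ refers to the Hausdorff metric
\[
d_H(A,A'):=\inf\{\epsilon>0:\ A\subset B_\epsilon(A'),\ A'\subset B_\epsilon(A)\}.
\]
For Theorem~\ref{Thm1} we need only the case
$d_H(A,\{e\})=\max_{a\in A}d(a,e)$. Continuity of the representation at a point
means continuity of each $X_n$ there.

\begin{Theorem}[Input-related stability; {\cite[Theorem 1]{M20}}]\label{Thm1}
Let $g$ be open-parametric and contractible at $\alpha$. For every input $\bar u$
the following are equivalent:
\begin{enumerate}
\item[\rm(a)] $g$ has the ESP w.r.t.\ $\bar u$ at $\alpha$;
\item[\rm(b)] the input-representation map
$\bar w\mapsto\{X_n(\alpha,\bar w)\}_{n\in\Z}$ is continuous at $\bar u$;
\item[\rm(c)] the input-encoding map $\bar w\mapsto\E(\alpha,\cev w)$ is
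continuous at $\bar u$.
\end{enumerate}
\end{Theorem}

We first prove the lemma, which holds for every parametric driven system. For
$p=(\alpha,\bar u)\in\Lambda\times U^{\Z}$, call $\bar x\in X^{\Z}$ an
\emph{$m$-run for $p$} if \eqref{eq:state} holds for all $k\ge m$. An $m$-run can
be \emph{started at} any $\xi\in X$: put $x_k=\xi$ for $k\le m$ and iterate.

\begin{Lemma}[Finite obstruction]\label{Lem}
If a closed set $K\subset X^{\Z}$ contains no solution for $p$, then there are an
integer $m$ and a neighborhood $V$ of $p$ such that $K$ contains no $m$-run, and
hence no solution, for any $q\in V$. In particular, a closed set that contains
$m$-runs for $p$ with arbitrarily negative $m$ contains a solution for $p$.
\end{Lemma}

\noindent{\bf Proof.}
Each $\bar x\in K$ violates \eqref{eq:state} at some time $k(\bar x)$. Since $g$
is continuous, the violation at that time persists on an open product
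neighborhood $V_{\bar x}\times W_{\bar x}$ of $(p,\bar x)$. Finitely many
$W_{\bar x}$ cover the compact set $K$. Let $V$ be the intersection of the
corresponding $V_{\bar x}$, and let $m$ be a lower bound for the corresponding
$k(\bar x)$. $\blacksquare$

\medskip
Taking $K=X^{\Z}$, we see that every $p$ has a solution. The solutions for $p$
form a closed subset of $X^{\Z}$, so each $X_n(p)$ is nonempty and compact.

\medskip
\noindent{\bf Proof of Theorem~\ref{Thm1}.} Put $p=(\alpha,\bar u)$.

(a)$\Rightarrow$(b). Let $\bar x$ be the unique solution, and fix $n$ and
$\epsilon>0$. The closed set $\{\bar z:d(z_n,x_n)\ge\epsilon\}$ contains no
solution for $p$, so by Lemma~\ref{Lem} it contains none for $q$ near $p$. For
these $q$ we have $d_H(X_n(q),\{x_n\})<\epsilon$, and $\{x_n\}=X_n(p)$.

(b)$\Rightarrow$(c). Take $n=0$.

(c)$\Rightarrow$(a). Let $\bar v$ be an input with a unique solution at $\alpha$.
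Let $\bar w^m$ agree with $\bar v$ before time $m$ and with $\bar u$ from time $m$
on, so that $\bar w^m\to\bar u$ as $m\to-\infty$. Keeping the states up to time
$m$ and recomputing the later ones is a bijection between the solutions for
$\bar v$ and those for $\bar w^m$. Thus $X_0(\alpha,\bar w^m)$ is a singleton, and
\begin{equation}\label{eq:diam}
\diam X_0(p)\le 2\,d_H\bigl(X_0(p),X_0(\alpha,\bar w^m)\bigr).
\end{equation}
By (c) the right side tends to $0$. So all solutions for $p$ agree at time $0$,
and therefore at all later times.

If (a) fails, there is consequently a largest $n$ for which $X_n(p)$ is not a
singleton. Choose solutions $\bar x,\bar y$ with $x_n\ne y_n$, and let
$0\le r\le d(x_n,y_n)$. For $m\le n$, let $\bar z$ be the $m$-run started at
$\xi$. Then $d(z_n,x_n)$ is a continuous function of $\xi$, equal to $0$ at
$\xi=x_m$ and to $d(x_n,y_n)$ at $\xi=y_m$. As $X$ is connected, it takes the
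value $r$. Hence the closed set $\{\bar z:d(z_n,x_n)=r\}$ contains an $m$-run for
every $m\le n$, and by Lemma~\ref{Lem} it contains a solution. Since $r$ was
arbitrary, $X_n(p)$ is uncountable. But $g(\alpha,u_n,\cdot)$ maps it into the
singleton $X_{n+1}(p)$, which is impossible in an open-parametric system.
$\blacksquare$

\medskip
Two remarks connect this with the other formulations in \cite{M20}. First,
$\bar w\mapsto\cev w$ is a continuous open surjection, so (c) says the same as
continuity of $\E(\alpha,\cdot)$ at $\cev u$. Second, Lemma~\ref{Lem} applied to
$\{\bar z:z_n=a\}$ shows that $a\in X_n(p)$ exactly when $a$ can be reached at
time $n$ from every earlier starting time. This is the nested-intersection
formula \cite[Eq.~(1)]{M20}, so both definitions of $X_n$ used there are covered.

The argument also measures the failure of stability. Define the \emph{jump} of the
encoding at $\bar u$ by
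\[
J(\alpha,\bar u):=\inf_{V}\ \sup_{\bar w\in V}
d_H\bigl(\E(\alpha,\cev w),\E(\alpha,\cev u)\bigr),
\]
where $V$ ranges over the neighborhoods of $\bar u$.

\begin{Corollary}\label{Cor}
If a parametric driven system is contractible at $\alpha$, then for every input
$\bar u$,
\[
\tfrac12\diam\E(\alpha,\cev u)\le J(\alpha,\bar u)\le\diam\E(\alpha,\cev u).
\]
Neither constant can be improved.
\end{Corollary}

\noindent{\bf Proof.}
The lower bound follows from \eqref{eq:diam}, which used only contractibility. Put
$A=\E(\alpha,\cev u)$ and apply Lemma~\ref{Lem} to
$\{\bar z:d(z_0,A)\ge\epsilon\}$. For $\bar w$ near $\bar u$ we get
$\E(\alpha,\cev w)\subset B_\epsilon(A)$, so each point of $\E(\alpha,\cev w)$ is
within $\diam A+\epsilon$ of each point of $A$. This gives the upper bound. For
$g(u,x)=ux$, $U=[\frac12,1]$ and the constant input $1$, the jump is $1$ both when
$X=[0,1]$ and when $X=[-1,1]$, while $A=X$ has diameter $1$ and $2$ respectively.
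$\blacksquare$

\medskip
The two results on parameters require neither of the two hypotheses. The first
is the formal version of {\bf (R2)}.

\begin{Theorem}[Parameter-related stability; {\cite[Theorem 2]{M20}}]\label{Thm2}
If a parametric driven system has the ESP w.r.t.\ $\bar u$ at $\alpha$, then
$q\mapsto\{X_n(q)\}_{n\in\Z}$ is continuous at $(\alpha,\bar u)$. In particular,
$\{X_n(\cdot,\bar u)\}_{n\in\Z}$ and $\E(\cdot,\cev u)$ are continuous at $\alpha$.
\end{Theorem}

\noindent{\bf Proof.}
The proof of (a)$\Rightarrow$(b) used only (a), and allowed both components of $q$
to vary. $\blacksquare$

\medskip
For {\bf (R3)} and $n\ge1$, let $f_n(\alpha,\xi)$ be the state at time $0$ of the
$(-n)$-run for $(\alpha,\bar u)$ started at $\xi$, and put
$\E_n(\alpha,\cev u):=f_n(\alpha,X)$. When $\Lambda$ is an interval, a value
$\alpha_t$ such that the ESP holds on one side of it and fails on the other is an
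\emph{ESP threshold}. It is \emph{soft} if $\E(\cdot,\cev u)$ is continuous at
$\alpha_t$, and otherwise \emph{hard}, or an \emph{edge-of-criticality}
\cite{M20}.

\begin{Theorem}[Equicontinuity criterion; {\cite[Theorem 3]{M20}}]\label{Thm3}
For any parametric driven system and any input, $\E(\cdot,\cev u)$ is continuous
at $\beta\in\Lambda$ if and only if $\{\E_n(\cdot,\cev u)\}_{n\ge1}$ is
equicontinuous at $\beta$. In particular, an ESP threshold is soft if this family
is equicontinuous there, and hard otherwise.
\end{Theorem}

\noindent{\bf Proof.}
We omit $\cev u$ from the notation. Given $\epsilon>0$, Lemma~\ref{Lem} applied to
$\{\bar z:d(z_0,\E(\beta))\ge\epsilon\}$ provides $N$ and a neighborhood $V$ of
$\beta$ with
\begin{equation}\label{eq:sandwich}
\E(\alpha)\subset\E_n(\alpha)\subset B_\epsilon(\E(\beta))
\qquad(n\ge N,\ \alpha\in V).
\end{equation}
Taking $\alpha=\beta$ shows that $\E_n(\beta)\to\E(\beta)$, and this holds at every
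parameter value. So if $\{\E_n\}$ is equicontinuous at $\beta$, its pointwise
limit $\E$ is continuous there.

Conversely, let $\E$ be continuous at $\beta$, and shrink $V$ so that
$\E(\beta)\subset B_\epsilon(\E(\alpha))$ on $V$. For $n\ge N$ and $\alpha\in V$,
\eqref{eq:sandwich} now gives $d_H(\E_n(\alpha),\E(\beta))\le\epsilon$. Using this
also at $\alpha=\beta$, we get $d_H(\E_n(\alpha),\E_n(\beta))\le2\epsilon$. For
each of the finitely many $n<N$,
\[
d_H(\E_n(\alpha),\E_n(\beta))\le\max_{\xi\in X}
d\bigl(f_n(\alpha,\xi),f_n(\beta,\xi)\bigr),
\]
which tends to $0$ as $\alpha\to\beta$ because $f_n$ is continuous and $X$ is
compact. This proves equicontinuity. The assertion on thresholds is the case
$\beta=\alpha_t$. $\blacksquare$

\section{Significance and Discussion}\label{Sec_Discussion}

The whole proof of Theorem~\ref{Thm1} consists of Lemma~\ref{Lem} and the few
paragraphs after it. From outside it uses only the compactness of $X^{\Z}$ and the
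intermediate value theorem. The table shows what has become of each ingredient of
the proof in \cite{M20}.

\begin{center}\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{0.55\textwidth}|p{0.37\textwidth}}
Ingredient in \cite{M20} & Here\\ \hline
The nested intersections are nonempty and consist of the states of solutions
(quoted from \cite{MJ}) & Intersections not used; existence is the case
$K=X^{\Z}$\\
Decreasing compact sets converge in the Hausdorff metric (quoted from \cite{AF})
& Not used\\
The encoding is upper semicontinuous (deferred to a supplement; see
\cite[Lemma~2]{M22}) & Replaced by Lemma~\ref{Lem}\\
Relations between semicontinuity, single-valuedness and Hausdorff continuity
(quoted from \cite{AF}) & Not used\\
Six equivalences, over all shifts of the input, linking encoding and
representation & Not needed; (a)$\Rightarrow$(b) treats every $n$ alike\\
A singleton at time $0$ forces singletons at all times (stated without proof in
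the main text) & Proved from Lemma~\ref{Lem}\\
Splicing with an input that has the ESP & Retained
\end{tabular}
\end{center}

The saving comes from applying compactness to sequences of states before any
limiting set has been formed. Existence, stability and the intermediate value
property of $X_n$ are then instances of one statement. On the attractor route they
are separate facts. For the last of them one would show that a decreasing
intersection of compact connected sets is connected. We use connectedness only for
$X$ itself, where it is assumed.

The three theorems and the splice are Manjunath's. Working with whole solution
sequences and comparing their number across inputs follows Ortega and Rossmannek
\cite{OR1}. Their results reach beyond our setting, and are obtained from a theory
of attractors of abstract dynamical systems that is not required here.
Lemma~\ref{Lem} is a standard type of compactness argument, a variant of the tube
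lemma \cite[\S26]{Mu}. Its nearest relatives in this subject are the covering
argument in \cite[Lemma~2]{M22} and the passage from long runs to solutions in
\cite{J,OR2}. The level sets of $d(\cdot,x_n)$ come from the textbook proof that a
connected metric space with two points is uncountable, and connectedness of
pullback attractors is itself well studied (e.g., \cite{SV}). The proof of
Theorem~\ref{Thm3} is a local Dini-type argument, as is the one in \cite{M20}; Hoang,
Olson and Robinson \cite{HOR} used Dini's theorem in this way for global
attractors. What this article contributes is the reduction of all three theorems
to the one lemma, together with the estimate in Corollary~\ref{Cor}.

That estimate gives {\bf (R1)} a quantitative meaning. The diameter of the
encoding is the uncertainty about the present state that remains when the entire
past input is known. In a contractible system it equals, up to a factor of two,
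the change in the encoding that arbitrarily small changes of the input can cause.

\begin{thebibliography}{99}

\bibitem{AF} J.-P. Aubin and H. Frankowska, \emph{Set-Valued Analysis},
Birkh\"auser, Boston, 1990.

\bibitem{BC} S. Boyd and L. O. Chua, Fading memory and the problem of
approximating nonlinear operators with Volterra series, \emph{IEEE Trans. Circuits
Syst.} 32 (1985), 1150--1161.

\bibitem{GO} L. Grigoryeva and J.-P. Ortega, Echo state networks are universal,
\emph{Neural Networks} 108 (2018), 495--508.

\bibitem{HOR} L. T. Hoang, E. J. Olson and J. C. Robinson, On the continuity of
global attractors, \emph{Proc. Amer. Math. Soc.} 143 (2015), 4389--4395;
arXiv:1407.3306.

\bibitem{J} H. Jaeger, \emph{The ``echo state'' approach to analysing and training
recurrent neural networks}, GMD Report 148, 2001, with a later erratum note.

\bibitem{MNM} W. Maass, T. Natschl\"ager and H. Markram, Real-time computing
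without stable states: a new framework for neural computation based on
perturbations, \emph{Neural Comput.} 14 (2002), 2531--2560.

\bibitem{M20} G. Manjunath, Stability and memory-loss go hand-in-hand: three
results in dynamics and computation, \emph{Proc. R. Soc. A} 476 (2020), 20200563;
arXiv:2001.00766. Numbering refers to the arXiv version.

\bibitem{M22} G. Manjunath, Embedding information onto a dynamical system,
\emph{Nonlinearity} 35 (2022); arXiv:2105.10766.

\bibitem{MJ} G. Manjunath and H. Jaeger, Echo state property linked to an input:
exploring a fundamental characteristic of recurrent neural networks, \emph{Neural
Comput.} 25 (2013), 671--696.

\bibitem{Mu} J. R. Munkres, \emph{Topology}, 2nd ed., Prentice Hall, 2000.

\bibitem{OR1} J.-P. Ortega and F. Rossmannek, Stochastic dynamics learning with
state-space systems, arXiv:2508.07876.

\bibitem{OR2} J.-P. Ortega and F. Rossmannek, Echoes of the past: a unified
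perspective on fading memory and echo states, arXiv:2508.19145.

\bibitem{SV} M. Scheutzow and I. Vorkastner, Connectedness of random set
attractors, arXiv:1709.07293.

\end{thebibliography}

\end{document}
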